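# Exact Learning of CDNF formulas with few equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty's algorithm learns a function that has a $d$-term DNF and a $c$-clause CNF from membership queries and about $dc$ equivalence queries. We ask how many of these equivalence queries are needed. We show that $d+c+1$ suffice, either in polynomial time with an NP-oracle or in quasi-polynomial time without one. For $d=c=k$ this is optimal up to a constant factor, even if $2^{k/20}$ membership queries are allowed. In polynomial time the linear bound is out of reach: under the non-uniform Exponential Time Hypothesis, $O(k^{4/3-\varepsilon})$ equivalence queries do not suffice for any $\varepsilon>0$.

## 1 Introduction

In exact learning [**Ang88**], every counterexample to an equivalence query corresponds to a mistake of an on-line learner. Bshouty, Goldman, Hancock and Matar [**BGHM93**] therefore studied how far equivalence queries can be replaced by membership queries, for monotone DNF, read-once formulas, automata and other classes. We study this question for CDNF formulas, where the target $f$ is arbitrary and its complexity is measured by its DNF size $d(f)$ together with its CNF size $c(f)$. Bshouty's algorithm $B$ [**Bsh95**] learns this class in polynomial time with $O(d(f)c(f))$ equivalence queries. We know of no earlier bound that improves on this by a polynomial factor, even for learners that have unlimited time and polynomially many membership queries.

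Our starting point is the work of Domingo [**Dom96**], which builds on [**BC+96**]. He runs $B$ against its dual $B^\delta$, and obtains counterexamples by asking a membership query wherever the two hypotheses disagree. This removes all equivalence queries, provided that one hypothesis always implies the target and the other is always implied by it. He applies the method to, among other classes, formulas with $O(\sqrt{\log n})$ terms and clauses.

However, $B$ and $B^\delta$ are one-sided in this sense only when they are given monotone bases in advance. For general CDNF formulas some equivalence queries must remain, because the class contains the singletons. How many remain? And does the answer depend on being able to compare the two hypotheses?

We show that a linear number remain. The combination can be arranged so that every counterexample reveals a new term or a new clause. This replaces the product $d(f)c(f)$ by the sum $d(f)+c(f)$, and we prove a matching lower bound. The algorithm needs either an NP-oracle or quasi-polynomial time.

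We then show that some such computational power is necessary. Unless 3-SAT has circuits of subexponential size, a polynomial time learner for $k$-size CDNF needs more than $k^{4/3-\varepsilon}$ equivalence queries. The main tool packs $D^4$ unrelated monotone functions into one function whose DNF and CNF are only about $D^3$ times as large as theirs.

Section 2 fixes notation and reduces learning to the construction of separators. Section 3 constructs them and proves that the resulting bound is optimal. Section 4 treats polynomial time learners, and Section 5 lists open problems.

## 2 Preliminaries

Let $f:\{0,1\}^n\to\{0,1\}$ be the target. We call $x$ *true* if $f(x)=1$ and *false* otherwise. We write $d(f)$ for the least number of terms in a DNF for $f$, and $c(f)$ for the least number of clauses in a CNF. As in [**Dom96**], $f$ is a *$k$-size CDNF* if $d(f),c(f)\le k$. The logarithm $\log$ is binary.

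Fix a smallest DNF and a smallest CNF for $f$. A *1-cell* is the subcube on which one of the terms is satisfied, and a *0-cell* is the subcube on which one of the clauses is falsified. Conversely, a cover of the true points by subcubes of true points gives a DNF, and a cover of the false points by subcubes of false points gives a CNF. We write $[a,x]$ for the smallest subcube containing $a$ and $x$. A cell that contains $a$ and $x$ contains $[a,x]$.

A membership query returns $f(x)$ for a chosen $x$. An equivalence query proposes a circuit $h$, and the teacher answers either "YES" or with any point at which $h$ and $f$ differ. The learner succeeds when it receives "YES". Our algorithms are deterministic and need not know $d(f)$ or $c(f)$. Our lower bounds also hold for randomized learners that know the size bounds and succeed with probability at least $2/3$ for every target and teacher.

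**Definition 1.** Let $a$ be false and $y$ true. A Boolean function $S$ is a *separator* for $(a,y)$ if, for every $x$,

- $S(x)=1$ implies that $[a,x]$ contains a true point, and
- $S(x)=0$ implies that $[y,x]$ contains a false point.

A separator need not agree with $f$. It only has to name one of $a$ and $y$ that does not share a cell with $x$. Figure 1 shows how separators are used. An empty disjunction is $0$ and an empty conjunction is $1$.

```
algorithm SEPARATE
  A := ∅;  Y := ∅
  loop
    obtain a separator S(a,y) for every a in A and y in Y
    h := OR over y in Y of ( AND over a in A of S(a,y) )
    ask the equivalence query h
    if the answer is "YES" then stop
    let x be the counterexample
    if h(x) = 0 then add x to Y else add x to A
  end
```

**Fig. 1.** Learning from separators.

**Lemma 2.** *Algorithm SEPARATE receives at most $d(f)$ positive and at most $c(f)$ negative counterexamples.*

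*Proof.* Let $x$ be a positive counterexample. Since $h(x)=0$, for every $y\in Y$ there is an $a\in A$ with $S_{a,y}(x)=0$. Hence $[y,x]$ contains a false point, and no 1-cell contains both $x$ and $y$. Thus each 1-cell contains at most one point of $Y$ at all times. Every point of $Y$ lies in some 1-cell, so $|Y|\le d(f)$.

Let $x$ be a negative counterexample. Then there is a $y\in Y$ with $S_{a,y}(x)=1$ for all $a\in A$. Hence every $[a,x]$ contains a true point, and $x$ shares no 0-cell with a point of $A$. It follows that $|A|\le c(f)$. □

## 3 Learning with a linear number of equivalence queries

We give two ways to find separators with membership queries alone.

### 3.1 Learning with an NP-oracle

Let $a$ be false. A true point $p$ is *$a$-minimal* if flipping any one coordinate in which $p$ differs from $a$ gives a false point. For a true point $y$, the *$y$-minimal* false points are defined symmetrically. The following fact underlies algorithm $B$.

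**Proposition 3.** [**Bsh95**] *There are at most $d(f)$ $a$-minimal points. Given a true point $x$, we can find one of them in $[a,x]$ with at most $n^2$ membership queries. The symmetric statement holds for $y$-minimal points, with $c(f)$ in place of $d(f)$.*

*Proof.* Suppose an $a$-minimal point lies in a 1-cell $T$. It agrees with $a$ on every coordinate that $T$ leaves free, so $T$ determines it. To find such a point, start at $x$ and flip single coordinates towards $a$ for as long as some flip keeps the point true. □

**Theorem 4.** *Every Boolean function $f$ is exactly learnable with at most $d(f)+c(f)+1$ equivalence queries and $O(n^2d(f)c(f))$ membership queries. With an NP-oracle the running time is polynomial in $n$, $d(f)$ and $c(f)$. The hypotheses are depth-3 formulas.*

*Proof.* We run SEPARATE. For each $a\in A$ we keep a list $P_a$ of $a$-minimal points, and for each $y\in Y$ a list $Q_y$ of $y$-minimal points. All lists start empty. Put
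$$h_a(x)=\bigvee_{p\in P_a}\ \bigwedge_{i:\,p_i\ne a_i}(x_i=p_i),\qquad g_y(x)=\bigvee_{q\in Q_y}\ \bigwedge_{i:\,q_i\ne y_i}(x_i=q_i).$$
Thus $h_a(x)=1$ exactly when $[a,x]$ meets $P_a$, and $g_y(x)=1$ exactly when $[y,x]$ meets $Q_y$.

Before each equivalence query we use the oracle to search for $a\in A$, $y\in Y$ and $x$ with $h_a(x)=g_y(x)=0$. If they exist, we ask for $f(x)$. If $x$ is true, Proposition 3 gives an $a$-minimal point in $[a,x]$. This point is new because $h_a(x)=0$, and we add it to $P_a$. If $x$ is false, we add a new point to $Q_y$ in the same way. We repeat until the search fails.

At that moment $h_a(x)=0$ implies $g_y(x)=1$ for all $a$, $y$ and $x$. So $h_a$ is a separator for every pair $(a,y)$, and the hypothesis is $\bigwedge_a h_a$ once $Y$ is nonempty.

Lemma 2 bounds the number of equivalence queries. Over the whole run the lists receive at most $|A|\,d(f)+|Y|\,c(f)\le 2d(f)c(f)$ points, each at a cost of at most $n^2+1$ membership queries. □

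The formulas $\bigwedge_a h_a$ and $\neg\bigwedge_y g_y$ are the hypotheses of $B$ and $B^\delta$, and the inner loop is the combination used in [**BC+96**, **Dom96**]. What Theorem 4 adds is that this loop is useful while the bases $A$ and $Y$ are still incomplete. When it stops, a counterexample of either sign must extend a basis.

### 3.2 Learning in quasi-polynomial time

The search in Theorem 4 is a satisfiability problem. Since $h_a$ and $g_y$ can both be $1$ at a point, it is not an instance of monotone dualization, and the algorithm of Fredman and Khachiyan [**FK96**] does not apply directly. We use decision trees as separators instead.

Recall the *rank* of a decision tree [**EH89**]. A leaf has rank $0$. A tree whose two subtrees have ranks $r_0$ and $r_1$ has rank $\max\{r_0,r_1\}$ if $r_0\ne r_1$, and $r_0+1$ otherwise. The rank of a function is the least rank of a tree computing it. Restricting a function to a subcube does not increase its rank. The next bound follows from a well-known frequent variable argument (see [**EH89**, **FK96**]).

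**Proposition 5.** *The rank of $f$ is $O(\log^2(d(f)+c(f)))$.*

*Proof.* Assume $f$ is not constant, and put $w=\log(d(f)+c(f))\ge1$. For a subcube $R$, let $\pi(R)$ be the number of 1-cells meeting $R$ times the number of 0-cells meeting $R$. If $\pi(R)=0$, then $f$ is constant on $R$. We show by induction on the dimension that otherwise its rank on $R$ is at most $1+w\ln\pi(R)$.

Some cell covers at least a $2^{-w}$ fraction of $R$, so it fixes at most $w$ of the variables that are free in $R$. Every cell of the opposite value that meets $R$ contradicts it on one of these variables. Hence one setting of one variable gives a half $R'$ of $R$ with $\pi(R')\le(1-1/w)\pi(R)$. By induction the rank is at most $w\ln\pi(R)$ on $R'$ and at most $1+w\ln\pi(R)$ on the other half. Branching on that variable proves the claim. □

We cannot find a tree for $f$ itself, because membership queries cannot efficiently confirm that $f$ is constant on a subcube. A leaf of a separator, in contrast, is confirmed by a single query.

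**Lemma 6.** *If $f$ has rank $r\ge 1$, a separator for any pair $(a,y)$ can be found with membership queries in time $(n+1)^{O(r)}$.*

*Proof.* For a subcube $R$, let $R(a)$ be the point of $R$ that agrees with $a$ on all free coordinates of $R$. Then $R(a)\in[a,x]$ for every $x\in R$, and likewise $R(y)\in[y,x]$. We adapt the recursion of [**EH89**]. The procedure $\mathrm{FIND}(R,j)$ works as follows.

1. If $f(R(a))=1$, return the leaf $1$. If $f(R(y))=0$, return the leaf $0$.
2. If $j=0$, fail.
3. Call $\mathrm{FIND}(R',j-1)$ on the halves $R'$ of $R$, one after another, until a call succeeds. If none does, fail.
4. For that $R'$, call $\mathrm{FIND}(R\setminus R',j)$. If the call fails, fail. Otherwise join the two trees by branching on the variable that defines $R'$.

By step 1, any tree returned for the whole cube is a separator.

We claim that $\mathrm{FIND}(R,j)$ succeeds whenever $f$ has rank at most $j$ on $R$. We use induction on the dimension. If $f$ is constant on $R$, step 1 succeeds. Otherwise $j\ge1$ and $f$ has rank at most $j-1$ on some half of $R$, so step 3 succeeds if it is reached. Whichever half it selects, $f$ has rank at most $j$ on the other half, so step 4 succeeds.

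The number $T(n,j)$ of calls in dimension $n$ satisfies $T(0,j)=T(n,0)=1$ and
$$T(n,j)\le 1+2n\,T(n-1,j-1)+T(n-1,j).$$
Hence $T(n,j)\le(n+1)^{2j}$. It remains to try $j=0,1,2,\dots$ until the call on the whole cube succeeds. □

Lemma 2, Proposition 5 and Lemma 6 give the following result.

**Theorem 7.** *Every non-constant Boolean function $f$ is exactly learnable from membership queries and at most $d(f)+c(f)+1$ equivalence queries, in time $(n+1)^{O(\log^2(d(f)+c(f)))}$.*

Here the number of membership queries may also be quasi-polynomial.

### 3.3 A matching lower bound

A hidden singleton on $\ell$ variables forces a counterexample, but it costs $\ell$ clauses. To get a tight bound we let many singletons share their clauses.

An *$M$-selector* has variables $v_1,\dots,v_M,z_1,\dots,z_M$. It requires $z_M=1$ and $z_i=z_{i-1}+v_i$ over the integers for every $i$, where $z_0=0$. Each equation excludes at most five assignments to its variables, so the selector is a CNF with at most $6M$ clauses. It has exactly $M$ satisfying assignments, which we call *states*. In state $i$ we have $v_i=1$, and every other $v_{i'}$ is $0$.

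**Theorem 8.** *Let $c\le d$, $n\ge c$ and $\ell=\lceil\log(q+d)\rceil+2$, and suppose that $c\ge16\ell$. Every algorithm that learns $d$-term DNF $\cap$ $c$-clause CNF with at most $q$ membership queries needs $\Omega(\min\{d,c^2/\ell\})$ equivalence queries.*

*Proof.* Put $M=\lfloor c/12\rfloor$ and $M'=\min\{\lfloor d/M\rfloor,\lfloor c/(16\ell)\rfloor\}$, so that $MM'=\Omega(\min\{d,c^2/\ell\})$. Take an $M$-selector with variables $v_i$, an $M'$-selector with variables $v'_j$, and blocks $x^1,\dots,x^{M'}$ of $\ell$ variables each. This uses at most $c$ variables. Choose independent uniform secrets $w^{ij}\in\{0,1\}^\ell$. Let $f$ be true exactly when the selectors are in some states $i$ and $j$, and $x^j=w^{ij}$.

Clearly $d(f)\le MM'\le d$. A CNF for $f$ consists of the two selectors and, for every $j$ and every position $b\le\ell$, the clauses
$$\neg v'_j\vee x^j_b\vee\bigvee_{i:\,w^{ij}_b=0}v_i,\qquad\qquad \neg v'_j\vee\neg x^j_b\vee\bigvee_{i:\,w^{ij}_b=1}v_i .$$
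Hence $c(f)\le6M+6M'+2M'\ell\le c$.

The teacher uses a new pair $(i,j)$ for each of the first $MM'$ equivalence queries. It considers the $2^\ell$ points that have selector states $i,j$ and zeros in all variables outside the selectors and $x^j$. The hypothesis is correct on these points for at most one value of $w^{ij}$, which we count as a guess. If the hypothesis is not correct there, the teacher returns the first of these points that is a counterexample and discloses $w^{ij}$. A membership query also makes at most one guess at an undisclosed secret.

There are at most $q+d$ guesses. As long as all have been wrong, each undisclosed secret is uniform on at least $2^\ell-(q+d)\ge3(q+d)$ values. So with probability at least $2/3$ no guess is right, and none of the first $MM'$ equivalence queries is answered "YES". □

Thus the bound $d+c+1$ is optimal up to a constant factor whenever $c\le d\le c^2/\ell$ and $c\ge16\ell$. Negating the target exchanges the roles of $d$ and $c$.

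**Corollary 9.** *With polynomially many membership queries and unlimited time, the number of equivalence queries needed to learn $k$-size CDNF is $\Theta(k)$ whenever $k=\omega(\log n)$ and $k\le n$.*

For $k=O(\log n)$ no counterexample is needed at all. Indeed, a $k$-size CDNF is both a $k$-DNF and a $k$-CNF, and for such $k$ these functions are learnable from polynomially many membership queries [**BC+96**]. The number of counterexamples therefore jumps from zero to linear as soon as the size is superlogarithmic.

## 4 Learning in polynomial time

Theorem 4 shows that more than $d(f)+c(f)$ counterexamples cannot be forced by hiding information. To force more, we use points that are determined by easy queries but are hard to compute. Hard-to-find points were used to neutralize membership queries by Angluin and Kharitonov [**AK91**]. The difficulty here is to have many more such points than terms and clauses.

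We assume the *non-uniform Exponential Time Hypothesis*, the circuit version of the hypothesis of [**IP01**]. It states that for some $\delta>0$, satisfiability of 3-CNF formulas on $\nu$ variables is not decided by any circuit family of size $O(2^{\delta\nu})$.

### 4.1 Packing monotone formulas

Every monotone term is satisfied by the all-ones point, and every monotone clause is falsified by the all-zeros point. We use this to let each term and each clause serve $D$ functions at once. Terms are shared at the points of an affine plane, and clauses along its lines.

**Lemma 10.** *Let $D\ge2$ be a power of two and let $m\ge1$. There are $n=O(D^3m)$ and a map*
$$\varphi:\{0,1\}^n\to\{0,1\}\cup\big(\{1,\dots,D^4\}\times\{0,1\}^m\big)$$
*with the following properties.*

1. *The map $\varphi$, and a preimage of any given pair $(i,X)$, can be computed in time polynomial in $n$.*
2. *Let $g_1,\dots,g_{D^4}$ be non-constant functions of $m$ variables, each with a monotone DNF and a monotone CNF of size at most $s$. Define $f(x)=\varphi(x)$ if $\varphi(x)\in\{0,1\}$, and $f(x)=g_i(X)$ if $\varphi(x)=(i,X)$. Then $d(f)$ and $c(f)$ are $O(D^3(s+m\log D))$.*

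*Proof.* Consider the plane $GF(D)^2$ and its $D^2$ non-vertical lines. Write $\Lambda(u,\lambda)$ for the line through the point $u$ with slope $\lambda$. Index the functions as $g_{u,\lambda,\mu}$, with $u\in GF(D)^2$ and $\lambda,\mu\in GF(D)$.

An input $x$ has three parts:

- the variables of a $D^2$-selector, whose states are the points $u$;
- two addresses $\lambda$ and $\mu$ of $\log D$ bits each;
- a block $x^{u',\lambda'}$ of $m$ variables for every point $u'$ and slope $\lambda'$.

We say that $x$ is *aligned at $u$* if the selector is in state $u$ and, for all $u'\ne u$ and all $\lambda'$,
$$x^{u',\lambda'}=\begin{cases}0^m&\text{if }u\in\Lambda(u',\lambda'),\\ 1^m&\text{otherwise.}\end{cases}$$
The inputs aligned at $u$ form a subcube, in which the addresses and the blocks $x^{u,\lambda'}$ are free. We define $\varphi$ by three cases.

- (a) If $x$ is not aligned at any point, then $\varphi(x)=0$.
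- (b) If $x$ is aligned at $u$ and $x^{u,\lambda'}\neq1^m$ for some $\lambda'\ne\lambda$, then $\varphi(x)=1$.
- (c) If $x$ is aligned at $u$ and (b) does not apply, then $\varphi(x)=((u,\lambda,\mu),x^{u,\lambda})$.

Property 1 is immediate. For property 2 we cover the cube by subcubes on which $f$ is constant. By repeating terms and clauses, we may assume that each $g_{u,\lambda,\mu}$ has exactly $s$ of each.

*Case (a).* The inputs that violate the selector are covered by $O(D^2)$ subcubes, one per clause. Next, take a variable of a block $x^{u',\lambda'}$ and a bit $\beta$. Form the subcube in which this variable equals $\beta$, $v_{u'}=0$, and $v_u=0$ for every $u\neq u'$ whose alignment prescribes $\beta$ in that block. This subcube contains no aligned input. Together, these $2D^3m$ subcubes cover all unaligned inputs that satisfy the selector.

*Case (b).* Choose $u$, $\lambda'$, a variable of $x^{u,\lambda'}$ and a bit position of the first address. Require alignment at $u$, require the chosen variable to be $0$, and require $\lambda$ to differ from $\lambda'$ in the chosen position. These $D^3m\log D$ subcubes cover exactly the inputs of case (b).

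*Case (c), true inputs.* For each $u$, $\mu$ and $j\le s$, take the subcube given by these conditions:

- $x$ is aligned at $u$ and its second address is $\mu$;
- for every $\lambda'$, the block $x^{u,\lambda'}$ satisfies the $j$-th term of $g_{u,\lambda',\mu}$.

An input in this subcube is true whether it falls under (b) or under (c). Conversely, take a true input of case (c), and let $x^{u,\lambda}$ satisfy the $j$-th term of $g_{u,\lambda,\mu}$. The other blocks $x^{u,\lambda'}$ equal $1^m$ and satisfy every monotone term. So the input lies in one of these $D^3s$ subcubes.

*Case (c), false inputs.* For each line $\Lambda$, of slope $\lambda$ say, and for each $\mu$ and $j\le s$, take the subcube given by these conditions:

- the addresses are $\lambda$ and $\mu$, and $v_{u'}=0$ for all $u'\notin\Lambda$;
- for every $u'\in\Lambda$, the block $x^{u',\lambda}$ falsifies the $j$-th clause of $g_{u',\lambda,\mu}$;
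- for every $u'\in\Lambda$ and $\lambda'\ne\lambda$, the block $x^{u',\lambda'}$ equals $1^m$.

An unaligned input in this subcube is false by (a). If an input in it is aligned at $u$, then $u\in\Lambda$, case (c) applies, and $g_{u,\lambda,\mu}(x^{u,\lambda})=0$. So the subcube contains only false inputs.

Conversely, take a false input of case (c), and let $x^{u,\lambda}$ falsify the $j$-th clause of $g_{u,\lambda,\mu}$. Put $\Lambda=\Lambda(u,\lambda)$. The first condition holds, and so do the other two for $u'=u$. Let $u'\in\Lambda$ be different from $u$. The only line through both $u'$ and $u$ is $\Lambda$. Alignment at $u$ therefore gives $x^{u',\lambda'}=1^m$ for $\lambda'\ne\lambda$. It also gives $x^{u',\lambda}=0^m$, which falsifies every monotone clause. So the input lies in one of these $D^3s$ subcubes. □

### 4.2 Monotone formulas with a hidden point

Kobayashi, Kurita and Wasa [**KKW26**] proved a quasi-polynomial lower bound for monotone dualization under the Exponential Time Hypothesis; see also [**Mar26**]. We need hardness of this kind in a form where the DNF and the CNF differ at exactly one point. We give the construction in full for that reason, and claim no novelty for the underlying hardness.

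Fix an integer $r\ge2$ and a field $F$ whose size $t\ge r^6$ is a power of two. Let $\Sigma$ be the set of the $t^r$ polynomials over $F$ of degree less than $r$. Put $s=t^{5r^2}$.

An *instance* $I$ assigns a relation $R_J\subseteq\Sigma^3$ to every three-element set $J\subseteq\{1,\dots,r^2\}$. It is described by at most $s$ bits. A *solution* is a tuple $(\sigma_1,\dots,\sigma_{r^2})\in\Sigma^{r^2}$ with $(\sigma_i)_{i\in J}\in R_J$ for all $J$.

Put $m=r^2t^r$. We regard a point $X\in\{0,1\}^m$ as a tuple of sets $X_1,\dots,X_{r^2}\subseteq\Sigma$. A solution is identified with the point given by $X_i=\{\sigma_i\}$.

**Lemma 11.** *Let $I$ have exactly one solution $p$. There are non-constant functions $g_I^0$ and $g_I^1$ on $\{0,1\}^m$, each with a monotone DNF and a monotone CNF of size at most $s$, that agree everywhere except at $p$, where $g_I^\beta(p)=\beta$. Given only $I$ and $X$, in time polynomial in $s$ we can decide whether $X=p$ and, if not, compute the common value at $X$.*

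*Proof.* Assign distinct elements $\theta_J\in F$ to the triples $J$. The *$J$-view* of a symbol $\sigma$ in position $i$ is $\sigma$ itself if $i\in J$, and is $\sigma(\theta_J)$ otherwise. Two distinct symbols in the same position have equal $J$-views for at most $r-1$ triples $J$.

We say that $J$ *accepts* $X$ if at least one of the following holds:

- some $X_i$ contains two symbols with different $J$-views;
- $\prod_{i\in J}X_i$ contains a tuple of $R_J$.

Let $g_I^1(X)=1$ if every triple accepts $X$. This function is monotone and can be evaluated from $I$. Whether $X=p$ is decided by checking whether $X$ is a solution.

*The CNF.* A triple $J$ rejects $X$ exactly when $X$ lies below a point $Z$ of the following form. For $i\notin J$, the set $Z_i$ consists of all symbols with one given $J$-view. For $i\in J$, the set $Z_i$ has at most one element, and $\prod_{i\in J}Z_i$ contains no tuple of $R_J$. Each such $Z$ gives one monotone clause. Their number is at most $r^6(t^r+1)^3t^{r^2}<s$.

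*The DNF.* Let $g_I^1(X)=1$. If $|X_i|\le1$ for all $i$, then every triple accepts by the second condition, so $X=p$. Otherwise choose two symbols from one set $X_i$. They alone make all but at most $r-1$ triples accept. Each remaining triple accepts because of at most three symbols of $X$. Hence $X$ lies above a true point that has at most $3r$ symbols, two of them in the same position. There are at most $(m+1)^{3r}<s$ such points. None of them lies below $p$.

Let $g_I^0$ be the disjunction of the monotone terms given by these points. It agrees with $g_I^1$ except at $p$. Adding the term given by $p$ yields a DNF for $g_I^1$. The function $g_I^1$ is $0$ strictly below $p$, so adding the clause "$X\not\le p$" to its CNF yields a CNF for $g_I^0$. Both functions are $0$ at $0^m$ and $1$ at $1^m$. □

### 4.3 The lower bound

A learner with few equivalence queries must find some hidden point by itself, after being shown some of the others. We turn this into small circuits by the averaging argument that Krajíček, Pudlák and Sgall [**KPS90**] used for computations with counterexamples.

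**Lemma 12.** *Suppose that for some $0<\varepsilon<1$ a polynomial time algorithm learns $k$-size CDNF on $k$ variables with $O(k^{4/3-\varepsilon})$ equivalence queries. Then there is a constant $C$, independent of $r$, such that for all sufficiently large $t$ some circuit of size $s^C$ finds the solution of every instance that has exactly one.*

*Proof.* Let $D$ be the least power of two with $D\ge s^{1/\varepsilon}$, and put $L=D^4$. Since $m\le s$, there is a $k=O(D^3s\log D)$ that bounds both the number of variables and the sizes in Lemma 10. For large $t$ the learner asks at most $L/4$ equivalence queries, because
$$k^{4/3-\varepsilon}=O\big(D^{4-3\varepsilon}(s\log D)^{4/3}\big)=o(D^4).$$

Let $I_1,\dots,I_L$ be instances with unique solutions $p_1,\dots,p_L$, and choose independent uniform bits $\beta_1,\dots,\beta_L$. Let $f$ be obtained by applying Lemma 10 to the functions $g_{I_i}^{\beta_i}$. Let $x_i$ be the computed preimage of $(i,p_i)$, so that $f(x_i)=\beta_i$. We run the learner on $f$, within its time and query bounds. Initially all indices $i$ are *closed*.

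On an equivalence query $h$, we open the closed indices in increasing order, each time comparing $h(x_i)$ with $\beta_i$. At the first disagreement we return $x_i$. If we run out of closed indices, the simulation ends.

On a membership query $x$, we compute $\varphi(x)$. If $\varphi(x)=(i,p_i)$ for a closed index $i$, the simulation ends with a *hit on $i$*. By Lemma 11 this event can be recognized from $I_i$ alone. Every other membership query can be answered from the instances and the bits of the open indices.

We claim that a hit occurs with probability at least $1/2$. All our answers are legal for $f$. So if the run is continued with legal answers after the simulation ends, the learner succeeds with probability at least $2/3$. If it succeeds and the simulation had no hit, then all $L$ comparisons were made and at most $L/4$ of them were disagreements. During the simulation the answers do not depend on the bits of closed indices, so each comparison is a fresh fair coin. By Chebyshev's inequality, the probability of success without a hit is at most $4/L\le1/6$. This proves the claim.

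A simulation that ends with a hit on $i$ never uses $p_i$. Now let $\mathcal I$ be any nonempty set of uniquely solvable instances, and draw $I_1,\dots,I_L$ independently and uniformly from $\mathcal I$. For some $i$, a hit on $i$ has probability at least $1/(2L)$. By averaging, we can fix the other instances, the bits and the learner's coins so that a hit on $i$ occurs for at least a $1/(2L)$ fraction of the choices of $I_i$.

We wire these data, and the solutions of the other instances, into a circuit with input $I_i$. The circuit runs the simulation and gives up if it has to open $i$. It has size polynomial in $k$ and solves at least a $1/(2L)$ fraction of $\mathcal I$.

Start with the set of all uniquely solvable instances, remove those that the circuit solves, and repeat. There are at most $2^s$ instances, so $2Ls$ circuits solve all of them. We run these circuits side by side and check their outputs. The total size is $s^C$, where $C$ depends only on $\varepsilon$ and on the learner. □

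**Theorem 13.** *Assume the non-uniform Exponential Time Hypothesis, and let $\varepsilon>0$. Then no polynomial time algorithm, deterministic or randomized, learns $k$-size CDNF from membership queries and $O(k^{4/3-\varepsilon})$ equivalence queries. This holds already for $n=k$.*

*Proof.* Suppose such an algorithm exists. We may assume $\varepsilon<1$. Let $C$ be as in Lemma 12 and fix $r$. Given a 3-CNF formula on $\nu$ variables, with $\nu$ large, put $t=2^{\lceil\nu/r^3\rceil}$. Add dummy variables, split the variables into $r^2$ groups of $r\log t$ each, and identify the assignments to a group with $\Sigma$. Let $R_J$ consist of the assignments to the three groups in $J$ that satisfy all clauses lying within those groups. The solutions of this instance are the satisfying assignments of the formula.

We isolate a solution group by group, following [**VV86**, **CIKP08**]. For each $i$ choose $e$ uniformly from $\{0,\dots,\log|\Sigma|\}$, and put each symbol into a set $\Sigma_i$ independently with probability $2^{-e-1}$. Let $W\subseteq\Sigma$ be nonempty. If $2^{e-1}<|W|\le2^e$, then $|W\cap\Sigma_i|=1$ with probability at least $1/8$.

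Apply this for $i=1,2,\dots,r^2$ in turn. At step $i$, take for $W$ the set of $i$-th symbols of those solutions whose earlier symbols lie in $\Sigma_1,\dots,\Sigma_{i-1}$. It follows that if the formula is satisfiable, restricting the relations to the sets $\Sigma_i$ leaves exactly one solution with probability at least
$$\big(8(1+\log|\Sigma|)\big)^{-r^2}=\nu^{-O(r^2)}.$$

There are only $2^{O(\nu^3)}$ formulas. Hence some fixed list of $\nu^{O(r^2)}$ choices of the sets $\Sigma_i$ contains an isolating choice for every satisfiable formula. For each choice in the list we apply the circuit of Lemma 12 and test whether its output satisfies the formula. This decides satisfiability with circuits of size
$$s^{O(C)}\,\nu^{O(r^2)}=2^{O(C\nu/r)+o(\nu)}.$$
Since $C$ does not depend on $r$, and $r$ is arbitrary, the hypothesis is contradicted. □

Although the building blocks are monotone, the packed function cannot be. Monotone $k$-size CDNF is learnable in polynomial time with $k+1$ equivalence queries [**Ang88**], so the hardness of dualization cannot give a superlinear bound for that class. The extra factor comes from Lemma 10.

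## 5 Conclusions

Running Bshouty's algorithm against its dual reduces the number of counterexamples for CDNF formulas from the product of the two sizes to their sum. For $k$-size CDNF of superlogarithmic size, this is the right order of magnitude. The optimum is attained in quasi-polynomial time, but under the non-uniform Exponential Time Hypothesis every polynomial time learner misses it by a polynomial factor.

We have not determined the best exponent of $k$ for polynomial time learners. Under the same hypothesis it lies between $4/3$ and $2$. We also do not know whether Theorems 4 and 7 can be merged into one algorithm with quasi-polynomial time, no oracle and polynomially many membership queries. Finally, it would be interesting to prove Theorem 13 from a uniform assumption.
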